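# A Short Proof of the Performance Gap between Structured-Closed-Loop and Structured-Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\mathcal H_2$ consensus design for single integrators on a ring, using state feedback that is *relative*, i.e. based only on differences of states. Jensen and Bamieh proved that confining the closed loops to $b$ hops makes the cost infinite whenever the performance matrix is circulant, annihilates constant vectors, and has rank greater than $2b+1$. We give a short proof of this theorem, consisting of a dimension count and one inequality. It uses no closed-loop parameterization and no interpolation conditions. It also covers rank $2b+1$, which we show is the exact threshold for such matrices. In addition, we give a shorter proof of their companion theorem, that a controller with sparse closed loops has a sparse state-space realization, which is stabilizable and detectable if the closed loops are stable.

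## I. Introduction

Optimal control problems tend to lose convexity once the controller must respect a communication graph. System Level Synthesis (SLS) [2] restores convexity by placing the sparsity requirement on the closed-loop maps. Two questions then arise: does the resulting controller have a sparse realization, and how much performance is lost?

Jensen and Bamieh [1] addressed both questions in continuous time. They showed that sparse closed loops always lead to a sparse realization [1, Thm. 4.1]. They also showed that under a *relative feedback* constraint the loss can be infinite [1, Thm. 6.2]. This performance gap theorem is our main subject.

The only proof we know of the gap theorem at this generality is that of [1]. As reported there, a preliminary version [3] was limited to spatially-invariant controllers and a single performance measure. The proof in [1] transfers the relative feedback constraint to the closed loops and eliminates one closed-loop map through the SLS parameterization. It then derives interpolation conditions at $s=0$ and solves them column by column.

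Our argument has two steps. Relative feedback does not react to a uniform displacement, so the impulse response of the state never becomes small. A circulant matrix of large rank annihilates no nonzero localized vector, so the performance output never becomes small either.

Both ingredients have precedents. The first is an identity that appears within the proof of [1, Thm. 5.3]. The second is the linear independence of consecutive columns of a circulant matrix, which [1] uses without proof. It is classical in the theory of cyclic codes [4, Ch. 7], and a proof by Fourier and Vandermonde matrices is given in [5, Cor. 2.5]. We include the standard argument by shifts. The simplification comes from applying these two facts directly to the impulse response.

Structured realizations were studied earlier in [6], and for discrete-time finite impulse response SLS controllers in [7]. Our realization uses the internal signal of the SLS implementation [2], in the continuous-time form of [1]. Internal stability of such implementations is usually checked by listing the transfer functions from all disturbances to all signals [1], [2], [8]. We use one eigenvector computation instead.

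### Contributions & Paper Structure

Sections II and III fix the problem and the notions of locality. Section IV states the realization theorem, which we obtain from *a single Schur complement* for both state and output feedback. Section V contains the main result, *a short proof of the gap theorem*. It also gives *the exact rank threshold* on the ring, and treats other graphs for the deviation-from-average measure. Section VI compares the proofs with the original ones. No result of [1] is used in any proof.

## II. Problem Set-up & Motivation

All systems are continuous-time and LTI, with proper real-rational transfer matrices. A transfer matrix $H$ is *stable* if its poles lie in the open left half-plane. Its direct feedthrough is $D(H):=\lim_{s\to\infty}H(s)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. If $H$ is strictly proper with impulse response $h$, then
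$$\|H\|_{\mathcal H_2}^2:=\int_0^\infty\|h(t)\|_F^2\,dt,$$
which is finite exactly when $H$ is stable.

Consider a plant and controller
$$\dot x=Ax+B_2u+\delta_x,\qquad y=C_2x+\delta_y,\qquad u=Ky,\tag{1}$$
with every signal partitioned among a finite set of sites. The closed-loop map from $(\delta_x,\delta_y)$ to $(x,u)$ is
$$\Phi=\begin{bmatrix}\Phi_{xx}&\Phi_{xy}\\ \Phi_{ux}&\Phi_{uy}\end{bmatrix}
=\begin{bmatrix}\Phi_{xx}&\Phi_{xx}B_2K\\ KC_2\Phi_{xx}&K+KC_2\Phi_{xx}B_2K\end{bmatrix},\tag{2}$$
where $\Phi_{xx}=(sI-A-B_2KC_2)^{-1}$. In *state feedback* we have $y=x$, and $\Phi$ denotes only the first block column of (2), with $C_2=I$.

### A. Motivating Example: Consensus of First-Order Subsystems

Place $N$ scalar integrators on the ring $\mathbb Z_N$:
$$\dot x=u+w,\qquad u=Kx,\qquad z=\begin{bmatrix}Cx\\ \gamma u\end{bmatrix}.\tag{3}$$
Here $C\in\mathbb R^{N\times N}$ and $\gamma\in\mathbb R$. The closed loops are $\Phi_{xx}=(sI-K)^{-1}$ and $\Phi_{ux}=K\Phi_{xx}$, and the cost is
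$$J(K):=\|C\Phi_{xx}\|_{\mathcal H_2}^2+\|\gamma\Phi_{ux}\|_{\mathcal H_2}^2 .$$

Let $\mathbf 1$ be the all-ones vector. A matrix or transfer matrix $K$ is *relative* if $K\mathbf 1=0$. This says precisely that $Kx$ can be computed from differences $x_i-x_j$. Indeed, differences vanish at $x=\mathbf 1$, and conversely $K\mathbf 1=0$ gives $Kx=K(x-x_0\mathbf 1)$.

Let $S$ be the cyclic shift, $(Sx)_n=x_{n-1}$. A matrix is *circulant* if it commutes with $S$. The deviation from average, $C^{\rm ave}:=I-\frac1N\mathbf 1\mathbf 1^T$, is both circulant and relative.

## III. Locality Constraints

We use the terminology of [1]. Let $\mathcal A$ be the adjacency matrix of a graph on the sites, with $\mathcal A_{ii}=1$. Write $\mathcal S(\mathcal A)$ for the space of block matrices whose $(i,j)$ block vanishes whenever $\mathcal A_{ij}=0$. This space contains the block diagonal matrices, and it is preserved by multiplication by them on either side.

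**Definition 3.1.** A transfer matrix is *TF-structured* if its values lie in $\mathcal S(\mathcal A)$.

**Definition 3.2.** A state-space realization is *structured* if its four matrices lie in $\mathcal S(\mathcal A)$. It is a *network realization* if, in addition, its output and feedthrough matrices are block diagonal. It is *admissible* if it is stabilizable and detectable.

**Definition 3.3.** A controller is *CLTF-structured* if each of its closed-loop maps ($\Phi_{xx},\Phi_{ux}$ and, in output feedback, $\Phi_{xy},\Phi_{uy}$) is TF-structured.

On the ring, $\mathcal A^{(b)}$ denotes the graph joining sites at distance at most $b$.

## IV. Controller Locality through Structured Realizations

The following is [1, Thm. 4.1].

**Theorem 4.1.** *Let $K$ be a controller for the plant (1).*

*(a) If $K$ is TF-structured, it has a structured realization. It then has a network realization if and only if $D(K)$ is block diagonal.*

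*(b) If $K$ is CLTF-structured, it has a structured realization. Suppose also that $\Phi$ is stable. Then $K$ has an admissible structured realization, and it has an admissible network realization*

- *(i) in state feedback, if and only if $D(s\Phi_{ux})$ is block diagonal;*
- *(ii) in output feedback, if $D(s\Phi_{ux})$ and $D(\Phi_{uy})$ are block diagonal.*

*Proof.* See Appendix A. ∎

Consequently, the optimal cost over CLTF-structured controllers is an upper bound on the optimal cost over controllers with a structured realization. We now show that this bound can be infinite while the quantity it bounds is finite.

## V. Performance Gap

In this section the plant is (3), and "consecutive" refers to the cyclic order on $\mathbb Z_N$.

**Lemma 5.1.** *Let $C$ be circulant, and let $q\ne0$ be a vector in $\ker C$ supported on $m\le N$ consecutive sites. Then $\ker C$ contains $N-m+1$ linearly independent shifts of $q$. In particular, $\operatorname{rank}C<m$.*

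*Proof.* Since $CS=SC$, every shift of $q$ lies in $\ker C$, so we may assume that $q$ is supported on $\{0,\dots,m-1\}$. None of $q,Sq,\dots,S^{N-m}q$ wraps around the ring. Their first nonzero entries are therefore in distinct positions, which makes them independent. ∎

**Theorem 5.2.** *Let $b\ge0$ be an integer, and let $C$ be circulant with $\operatorname{rank}C\ge 2b+1$. If $K$ is relative and CLTF-structured with respect to $\mathcal A^{(b)}$, then $J(K)=\infty$ for every $\gamma$.*

*Proof.* Let $\sigma$ be the minimum of $|Cq|$ over the compact set of unit vectors supported on $2b+1$ consecutive sites. By Lemma 5.1, $\sigma>0$.

Let $X(t)$ be the impulse response of $\Phi_{xx}$. From $(sI-K)\mathbf 1=s\mathbf 1$ we get $\Phi_{xx}\mathbf 1=\mathbf 1/s$, that is, $X(t)\mathbf 1=\mathbf 1$. Each column of $X(t)$ is supported on $2b+1$ consecutive sites. Hence, for all $t\ge0$,
$$\|CX(t)\|_F\ \ge\ \sigma\|X(t)\|_F\ \ge\ \sigma\,\frac{|X(t)\mathbf 1|}{|\mathbf 1|}\ =\ \sigma .\tag{4}$$
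Thus $J(K)\ge\int_0^\infty\sigma^2\,dt=\infty$. ∎

This contains [1, Thm. 6.2], which assumes that $\operatorname{rank}C>2b+1$ and that $C$ is relative. As in [1], the controller need not be spatially invariant, and its order is arbitrary.

To obtain the gap, we exhibit one controller with a local realization and finite cost.

**Corollary 5.3.** *Let $b\ge1$, and let $C$ be circulant and relative with $\operatorname{rank}C\ge2b+1$. Among relative controllers, the infimum of $J$ is infinite over those that are CLTF-structured with respect to $\mathcal A^{(b)}$. It is finite over those with an admissible $\mathcal A^{(b)}$-network realization, and hence also over those with a structured realization.*

*Proof.* The first claim is Theorem 5.2. For the second, let $L=2I-S-S^{-1}$ and take
$$\dot\xi=-\xi-Lx,\qquad u=\xi .$$
This is an admissible network realization of the relative controller $K=-L/(s+1)$.

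The matrix $L$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. Both $C\Phi_{xx}$ and $\Phi_{ux}$ annihilate $\mathbf 1$. On an eigenvector of $L$ with eigenvalue $\mu>0$, the maps $\Phi_{xx}$ and $\Phi_{ux}$ act as multiplication by
$$\frac{s+1}{s^2+s+\mu}\qquad\text{and}\qquad\frac{-\mu}{s^2+s+\mu}.$$
These are stable and strictly proper, so $J(K)<\infty$. ∎

The rank condition cannot be weakened.

**Proposition 5.4.** *Let $C$ be circulant and relative. There is a relative controller with finite cost that is CLTF-structured with respect to $\mathcal A^{(b)}$ if and only if $\operatorname{rank}C\le 2b$.*

*Proof.* See Appendix B. ∎

### A. Effects of Graph Structure

The ring entered the proof of Theorem 5.2 only through the positivity of $\sigma$. For the deviation from average, this holds much more generally.

**Proposition 5.5.** *Consider (3) with $C=C^{\rm ave}$, on any graph whose adjacency matrix has a zero in every column. Every relative CLTF-structured controller has infinite cost.*

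*Proof.* The kernel of $C^{\rm ave}$ is spanned by $\mathbf 1$. So the minimum $\sigma$ of $|C^{\rm ave}q|$, over unit vectors having a zero entry, is positive. Every column of $X(t)$ has a zero entry, and (4) follows as before. ∎

On the torus $\mathbb Z_N^d$, with sites joined when their max-norm distance is at most $b$, the hypothesis reads $2b+1<N$. In this range we recover [1, Prop. 6.3] without its assumption of spatial invariance. The range $b<N/2$ stated there also allows $N=2b+1$, and that case must be excluded. The graph is then complete, and the relative controller $K=-C^{\rm ave}$ has finite cost, since $C^{\rm ave}\Phi_{xx}=-\Phi_{ux}=C^{\rm ave}/(s+1)$.

## VI. Discussion

### What the Gap Argument Needs

Lemma 5.1 and inequality (4) form the entire proof of Theorem 5.2. The lemma supplies the independence of columns that the original proof also requires. The inequality replaces everything else: the characterization of relative feedback through $\Phi_{ux}$, the affine parameterization, the interpolation conditions and their solution.

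The map $\Phi_{ux}$ never appears, so the theorem remains true when only $\Phi_{xx}$ is required to be sparse. Inequality (4) also gives a rate. Under unit white noise and zero initial conditions, the variance of $Cx(T)$ is $\int_0^T\|CX(t)\|_F^2\,dt\ge\sigma^2T$.

### One Realization for State and Output Feedback

In [1], the closed-loop maps are realized separately and combined through successive feedback, cascade and parallel interconnections. Stability is examined through tables of 9 and 16 transfer functions. In Appendix A we realize one matrix and eliminate one signal. The structural claims can then be read off a single formula, and admissibility follows from an eigenvector computation.

## VII. Conclusion

For relative feedback of single integrators on a ring, with a circulant relative performance matrix $C$, closed loops confined to $b$ hops allow a finite cost exactly when $\operatorname{rank}C\le2b$. The obstruction for larger rank follows from a dimension count and one inequality. We have not addressed the optimal design of controllers with structured realizations, or the smallest state dimension that such realizations need.

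## Appendix

### A. Proof of Theorem 4.1

**Part (a).** We realize the controller one row at a time, as in [1]. For each site $i$, take a minimal realization of block row $i$, restricted to the inputs $j$ with $\mathcal A_{ij}=1$. Assign its state to site $i$, and give all other inputs zero coefficients.

Stacking these realizations gives block diagonal state and output matrices, with input and feedthrough matrices in $\mathcal S(\mathcal A)$. This is a network realization if $D(K)$ is block diagonal. That condition is necessary because every realization has feedthrough $D(K)$. By minimality, the state matrix is Hurwitz whenever the realized transfer matrix is stable.

**Part (b), structure.** In output feedback and state feedback respectively, define
$$\Psi=\begin{bmatrix}(s+1)\Phi_{xx}&\Phi_{xy}\\ (s+1)\Phi_{ux}&\Phi_{uy}\end{bmatrix},
\qquad
\Psi=\begin{bmatrix}(s+1)\Phi_{xx}&-I\\ (s+1)\Phi_{ux}&0\end{bmatrix}.$$
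In both cases (2) gives
$$K=\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12},\qquad
D(\Psi)=\begin{bmatrix}I&-E\\ D_1&D_2\end{bmatrix},$$
where $D_1=D(s\Phi_{ux})$. In output feedback $E=0$ and $D_2=D(\Phi_{uy})$. In state feedback $E=I$ and $D_2=0$.

With its inputs $(v,y)$ and outputs $(e,u)$ grouped by site, $\Psi$ is TF-structured. The construction of part (a) realizes it as
$$\dot\xi=F\xi+G_1v+G_2y,\qquad e=H_1\xi+v-Ey,\qquad u=H_2\xi+D_1v+D_2y,\tag{5}$$
with $F,H_1,H_2$ block diagonal and $G_1,G_2,D_1,D_2\in\mathcal S(\mathcal A)$. Taking the Schur complement amounts to setting $e=0$, that is, $v=Ey-H_1\xi$. Therefore
$$K=\left[\begin{array}{c|c}F-G_1H_1&G_2+G_1E\\ \hline H_2-D_1H_1&D_2+D_1E\end{array}\right].\tag{6}$$

Every product in (6) has a block diagonal factor, so (6) is structured. It is a network realization if $D_1$ and $D_2$ are block diagonal. In state feedback $D(K)=D_1$, so the condition on $D_1$ is also necessary.

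**Part (b), admissibility.** Let $\Phi$ be stable, so that $F$ is Hurwitz. It suffices to show that the state matrix of the loop formed by (1) and (6) is Hurwitz. Indeed, an unobservable or uncontrollable mode of (6) gives a right or left eigenvector of that matrix, with zero plant component and the same eigenvalue.

We use two identities that follow from (2) by multiplication:
$$\begin{bmatrix}sI-A&-B_2\end{bmatrix}\Phi=\begin{bmatrix}I&0\end{bmatrix},
\qquad
\Phi\begin{bmatrix}sI-A\\-C_2\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.\tag{7}$$
In state feedback we need only the first block column of the first identity.

Suppose $(x,\xi)$ is an eigenvector of the closed-loop state matrix, with eigenvalue $\lambda$ and $\operatorname{Re}\lambda\ge0$. Put $y=C_2x$, define $v$ and $u$ by (5) with $e=0$, and let $\eta=(\lambda+1)v$. Then
$$(\lambda I-A)x=B_2u,\qquad \xi=(\lambda I-F)^{-1}(G_1v+G_2y),$$
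and so
$$\Psi(\lambda)\begin{bmatrix}v\\y\end{bmatrix}=\begin{bmatrix}0\\u\end{bmatrix}.\tag{8}$$

*State feedback.* Equation (8) reads $x=\Phi_{xx}(\lambda)\eta$ and $u=\Phi_{ux}(\lambda)\eta$. By (7), $\eta=(\lambda I-A)x-B_2u=0$, and hence $x=0$.

*Output feedback.* Equation (8) reads $\Phi(\lambda)\begin{bmatrix}\eta\\y\end{bmatrix}=\begin{bmatrix}0\\u\end{bmatrix}$. The first identity in (7) gives $\eta=-B_2u=-(\lambda I-A)x$. The second then gives
$$\begin{bmatrix}0\\u\end{bmatrix}=-\Phi(\lambda)\begin{bmatrix}\lambda I-A\\-C_2\end{bmatrix}x=-\begin{bmatrix}x\\0\end{bmatrix}.$$
Hence $x=0$ and $\eta=0$.

In both cases $y=0$ and $v=0$, so $\xi=0$. This contradicts $(x,\xi)\ne0$. Thus (6) is admissible, which completes the proof. ∎

### B. Proof of Proposition 5.4

Necessity is Theorem 5.2. For sufficiency, let $r=\operatorname{rank}C\le2b$. Since $C\mathbf 1=0$, we have $r<N$.

The first $r+1$ columns of $C$ are dependent, so $\ker C$ contains a vector $q\ne0$ supported on $\{0,\dots,r\}$. By Lemma 5.1, $N-r$ shifts of $q$ are independent, and so they form a basis of $\ker C$. This kernel contains $\mathbf 1$, so the entries of $q$ cannot sum to zero. Scale $q$ so that they sum to one.

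Let $M$ be the circulant matrix whose $j$th column is $S^{j-b}q$. Then $M\in\mathcal S(\mathcal A^{(b)})$, $CM=0$ and $M\mathbf 1=\mathbf 1$. The controller
$$K=s(M-I)(sI+M)^{-1}$$
is proper and relative. It satisfies $sI-K=s(s+1)(sI+M)^{-1}$, so
$$\Phi_{xx}=\frac{sI+M}{s(s+1)},\qquad \Phi_{ux}=\frac{M-I}{s+1},\qquad C\Phi_{xx}=\frac{C}{s+1}.$$
Thus $K$ is CLTF-structured, and
$$J(K)=\tfrac12\left(\|C\|_F^2+\gamma^2\|M-I\|_F^2\right)<\infty.\qquad∎$$
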